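\documentclass[12pt]{article}

\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\bias}{\mathrm{bias}}

\begin{document}

\title{The minimax power of tests for arbitrary neighborhood interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experimentation platforms check for interference by running two designs side by
side and comparing the estimates. We determine the largest power that any design
and test can guarantee when outcomes have bounded range and depend arbitrarily on
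the treatments of neighbors in a known network. The answer is a step function of
the density of the network. Suppose that there are $N$ units with degrees of order
$N^\beta$, where $k<1/(1-\beta)<k+1$ for an integer $k\geq1$. At level $\alpha$,
the minimax power against a small, fixed average spillover effect converges to
$\alpha+(1-\alpha)/k$. Against a small, fixed bias in an ordinary A/B test, it
converges to $\alpha+(1-\alpha)/\lfloor 3k/2\rfloor$. Both limits hold for the worst
network of that degree, and for Erd\H{o}s--R\'enyi graphs and block models with
comparable edge probabilities. Interference can therefore be detected with constant
probability far beyond the degree $N^{1/2}$ at which consistent estimation becomes
impossible. The optimal procedure is a Hausman-type test on a randomly chosen link
in a chain of assignments, and it changes the treatment of a vanishing fraction of
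the units in the A/B test. We also locate the steps for shrinking effects, up to
logarithmic factors, and find the exact number of experimental waves needed for a
consistent test when baselines drift between waves.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The usual analysis of an A/B test presumes that treating one user leaves the
outcomes of the others unchanged. On a social platform this is doubtful, and the
experimenter would like to check it before acting on the estimate.
\citet{pouget2019} and \citet{saveski2017} proposed to build the check into the
design. Following \citet{hausman1978}, they run a completely randomized experiment
next to a cluster-based one and reject the hypothesis of no interference when the
two estimates disagree. Their analysis of the type I error needs no model of
interference, but their analysis of power assumes a linear one. They leave open
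which designs ought to be compared. Behind that question lies a more basic one: if
the form of the interference is arbitrary, how much power can any experiment have?

Most other work on detecting interference concerns validity. Conditional
randomization tests control the type I error under a given design
\citep{aronow2012, athey2018, basse2019, puelz2022}, and have been extended to
experiments with several waves \citep{han2022}. On the side of power,
\citet{gao2026} prove that no procedure improves on a coin toss in the worst case
when the distance from the null is measured unit by unit. They also give a
uniformly consistent test against linear-in-means alternatives. These two results
leave open the case that motivates the Hausman approach, in which interference has
an arbitrary form but moves a population average that the experimenter cares about.

Estimation under arbitrary neighborhood interference is better understood. With
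$N$ units and maximum degree $d$, the conflict graph design of \citet{kandiros2024}
estimates contrasts such as the total treatment effect with variance $O(d^2/N)$.
\citet{kandiros2026} and \citet{karwa2026} bound the minimax risk over all designs
and estimators. The ego-cluster design of \citet{saint2019} measures the spillover
effect directly, by treating the neighborhoods of sampled users. An estimator with
variance $O(d^2/N)$ yields a consistent test against effects of size $\delta$ when
$N\delta^2\gg d^2$. We know of no guarantee of power, valid on every network of
maximum degree $d$, outside this range.

We find the limiting minimax power, with its exact constant. Outcomes are assumed to
have bounded range, and interference to act through the neighborhoods of a known
network. Suppose that $d\to\infty$, $\delta\leq1/4$ and, for a fixed integer $k\geq1$,
\begin{equation}\label{eq:regime}
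  d^{1+1/k}\ \ll\ N\delta^2\ \ll\ d^{1+1/(k-1)}/\log^3 d,
\end{equation}
where $x\ll y$ means $x/y\to0$ and the second condition is dropped if $k=1$. Then
the best power that can be guaranteed at level $\alpha$ on all networks of maximum
degree $d$ converges to
\[
  \alpha+\frac{1-\alpha}{k}\quad\text{for the spillover effect},\qquad
  \alpha+\frac{1-\alpha}{\lfloor 3k/2\rfloor}\quad\text{for the bias of an A/B test}.
\]
The case $k=1$ is the range already covered by estimation. The later steps need two
new constructions. The first is a design that connects the policies of interest
through a short chain of intermediate assignments, any two consecutive members of
which can be compared in one experiment. Testing a random link of such a chain is
the hybrid argument of cryptography \citep{goldwasser1984}; the difficulty is to
build the shortest chain. The second is a family of interference models, one for
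each link, of which no assignment can reveal more than one.

Section~\ref{sec:method} states the problem and describes the design.
Section~\ref{sec:theory} bounds its errors and shows that no other procedure does
better. Section~\ref{sec:var} treats experiments with several waves and two smaller
models. Section~\ref{sec:illus} shows that the same limits hold on typical random
networks. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Potential outcomes and minimax power}\label{sec:setup}

Let $G$ be an undirected network without loops on $N$ units. Unit $i$ has
neighborhood $\N_i$, with $|\N_i|\leq d<N$. For $a\in\{0,1\}$ and $z\in\{0,1\}^N$,
let $Y_i(a;z)$ be the outcome of unit $i$ when it receives treatment $a$ and every
other unit $j$ receives $z_j$. The potential outcomes are fixed, and an experiment
with assignment $Z$ reveals $Y_i=Y_i(Z_i;Z)$ for all $i$. We assume throughout that
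\begin{itemize}
\item[(A1)] $Y_i(a;z)$ depends on $z$ only through $(z_j:j\in\N_i)$;
\item[(A2)] there are unknown numbers $b_0,b_1$ such that $|Y_i(a;z)-b_a|\leq1$ for
all $i$, $a$ and $z$.
\end{itemize}
The null hypothesis of no interference states that $Y_i(a;z)$ does not depend on
$z$. It allows direct effects that differ from unit to unit.

Fix $m\geq2$ distinct treatment rates $p_1,\dots,p_m\in[0,1]$. Let $U^1,\dots,U^m$
be independent assignments, where $U^c$ has independent Bernoulli$(p_c)$ entries.
Define
\[
  \mu_a(z)=\frac1N\sum_{i=1}^N Y_i(a;z),\qquad \mu_a^c=E\{\mu_a(U^c)\},\qquad
  \Gamma=\max_{a,c,c'}|\mu_a^c-\mu_a^{c'}|.
\]
Under the null, $\Gamma=0$. The alternative is $\Gamma\geq\delta$, for some
$\delta>0$. Two cases are of particular interest.

In the \emph{spillover problem}, $(p_1,p_2)=(0,1)$. Then $\Gamma$ measures the
average effect of treating all of a unit's neighbors rather than none. In the linear
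model of \citet{pouget2019}, it is the absolute value of the interference
parameter.

In the \emph{bias problem}, $(p_1,p_2,p_3)=(p,0,1)$ with $0<p<1$. The total
treatment effect is $\tau=\mu_1^3-\mu_0^2$. In an A/B test with treatment rate $p$,
the Horvitz--Thompson estimator misses it on average by
$\bias=\mu_1^1-\mu_0^1-\tau$. Since $|\bias|\leq2\Gamma$, the alternative
$|\bias|\geq2\delta$ is contained in $\Gamma\geq\delta$. Our upper bounds on power
use only tables in the smaller set, so every result for this problem holds for both
alternatives.

A procedure consists of a distribution for $Z$ and a test. Both may depend on $G$
and on auxiliary randomization. It has level $\alpha\in(0,1)$ if it rejects with
probability at most $\alpha$ under every null table. The minimax power is
\[
  \Pi(G,\delta)=\sup_{\text{procedures of level }\alpha}\ \
  \inf_{Y:\ \Gamma\geq\delta}\ \pr_Y(\text{reject}),
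\]
where an empty infimum equals $1$. Let $\Pi(N,d,\delta)$ be the minimum of
$\Pi(G,\delta)$ over networks with $N$ units and maximum degree at most $d$.

\subsection{A chain of hybrid assignments}\label{sec:chain}

The idea is easiest to see in the spillover problem. If any two units have a common
neighbor, a fully treated neighborhood and a fully untreated one never occur in the
same experiment. So draw a small random sample of units, and treat only their
neighbors. The sampled units respond as if everyone were treated, while a second
sample shows the response to the thinned assignment. These two can be compared. The
step can then be repeated, keeping treated only those units that also have a
neighbor in a new sample. After $k-1$ steps, the treated set is sparse enough to be
compared with the empty set.

For the general construction, fix $k\geq1$ and let
\[
  h_1=\lfloor (k-1)/2\rfloor,\qquad h_2=\dots=h_m=\lfloor k/2\rfloor,\qquad
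  J=1+\sum_{c=1}^m h_c=k+(m-2)\lfloor k/2\rfloor .
\]
Thus $J=k$ in the spillover problem and $J=\lfloor3k/2\rfloor$ in the bias problem.
For $c\neq c'$, we have $k-1\leq h_c+h_{c'}\leq k$. Let $\kappa$ be the probability
that $k+1$ units, drawn uniformly with replacement, have a common neighbor. Choose
any number
\begin{equation}\label{eq:v}
  v\geq\max\{\kappa^{1/k},\,(d+1)/N\}.
\end{equation}
Since $\kappa\leq N(d/N)^{k+1}$, the choice $v=(d+1)^{1+1/k}/N$ is always allowed.

Let $q=1/(8Nv)$. A \emph{sample} is a random set $T$ that contains each pair
$(i,a)$, of a unit and a treatment, independently with probability $q$. Write
$\N(T)$ for the union of the neighborhoods of the units that appear in $T$. Draw
$U^1,\dots,U^m$ and samples $T_{c,t}$ $(c=1,\dots,m;\ t=1,\dots,h_c)$, all
independently. Let $A_{c,0}$ be the set of all units, and let
$A_{c,t}=A_{c,t-1}\cap\N(T_{c,t})$. For $0\leq t\leq h_c$, define the \emph{hybrid}
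assignment $W^{c,t}$ by
\[
  W^{c,t}_j=\begin{cases}
    U^c_j & \text{if } j\in A_{c,t},\\
    U^{c'}_j & \text{if $j\notin A_{c,t}$ and $c'\neq c$ is the smallest index with }
       j\in A_{c',h_{c'}},\\
    U^1_j & \text{if $j\notin A_{c,t}$ and there is no such index.}
  \end{cases}
\]
Let $B$ be the set of units that lie in at least two of the sets
$A_{1,h_1},\dots,A_{m,h_m}$.

\begin{lemma}\label{lem:hybrid}
The hybrids have the following properties.
\begin{itemize}
\item[(i)] $W^{c,0}=U^c$.
\item[(ii)] For $1\leq t\leq h_c$, the hybrid $W^{c,t-1}$ is independent of $T_{c,t}$
and agrees with $W^{c,t}$ on $\N(T_{c,t})$.
\item[(iii)] The hybrids $W^{1,h_1},\dots,W^{m,h_m}$ agree outside $B$.
\end{itemize}
\end{lemma}

\subsection{A randomized comparison strategy}\label{sec:design}

The design draws the hybrids and then runs one of $J$ comparisons, chosen uniformly
and independently of everything else. Each comparison selects a few units, called
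probes. A probe for $(w,a)$ is a unit that receives treatment $a$ while its
neighbors are assigned according to the hybrid $w$.

\emph{Comparison $(c,t)$, for $1\leq t\leq h_c$,} involves $W^{c,t-1}$ and
$W^{c,t}$. Draw a new independent sample $T'$.
\begin{itemize}
\item If $(i,a)\in T'$, and no other pair of $T'$ has its unit in $\N_i\cup\{i\}$,
then $i$ is a probe for $(W^{c,t},a)$. This has probability
$\pi_i=q(1-q)^{2|\N_i|+1}$.
\item If $(i,a)\in T_{c,t}$, and no other pair of $T_{c,t}$ and no pair of $T'$ has
its unit in $\N_i\cup\{i\}$, then $i$ is a probe for $(W^{c,t-1},a)$. This has
probability $\pi_i=q(1-q)^{4|\N_i|+3}$.
\end{itemize}
Each probe receives its treatment $a$, and all other units follow $W^{c,t}$. The
probes are distinct and not adjacent, so by Lemma~\ref{lem:hybrid}(ii) the neighbors
of each probe follow the intended hybrid.

\emph{The central comparison} involves $W^{1,h_1},\dots,W^{m,h_m}$. Say that two
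units conflict if they are equal, are adjacent, or have a common neighbor in $B$.
Let $D_i$ be $Nv$ plus the number of units that conflict with $i$. Draw each triple
$(i,a,c)$ independently with probability $1/(4mD_i)$. A drawn triple makes $i$ a
probe for $(W^{c,h_c},a)$ unless another drawn triple has a unit $i'$ that conflicts
with $i$ and has $D_{i'}\geq D_i$. Let $\pi_i$ be the probability, given $B$, that a
specified triple of unit $i$ makes it a probe. Each probe receives its treatment $a$,
its neighbors follow its hybrid, and all remaining units follow $W^{1,h_1}$. No two
probes conflict, so by Lemma~\ref{lem:hybrid}(iii) these instructions are consistent.
Resolving conflicts by priority follows \citet{kandiros2024}, and the degree-based
rule is that of \citet{luby1986}.

In either kind of comparison, let $\hat\mu_a(w)$ be the mean outcome of the probes
for $(w,a)$, weighted by $1/\pi_i$. For comparison $e$, define
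\[
  \Delta_e=\max_{a,w,w'}|\hat\mu_a(w)-\hat\mu_a(w')|,\qquad
  \theta_e=\max_{a,w,w'}|\mu_a(w)-\mu_a(w')|,
\]
where $w$ and $w'$ range over the hybrids involved in $e$. A difference of estimates
is set to zero if either group has no probes. Write $\Delta$ for the statistic of the
comparison that was run.

\section{Theory}\label{sec:theory}

\subsection{The type I error}

The first result controls the statistic under the null and the alternative alike.
We have not optimized the numerical constant.

\begin{theorem}\label{thm:var}
On any network, under (A1), (A2) and (\ref{eq:v}), every comparison $e$ satisfies
\[
  E\{(\Delta_e-\theta_e)^2\}\leq\sigma^2,\qquad\text{where }\sigma^2=6000\,m^5v .
\]
The expected fraction of units $j$ with $Z_j\neq U^1_j$ is at most $m(d+1)/(Nv)$.
\end{theorem}

With $v=(d+1)^{1+1/k}/N$, this fraction is at most $md^{-1/k}$. In the bias problem,
almost every unit therefore keeps the treatment that the ordinary A/B test would
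have given it. Under the null $\theta_e=0$, and Markov's inequality gives a
finite-sample guarantee.

\begin{corollary}\label{cor:level}
Let $\eta>0$. The test that rejects when $\Delta\geq\sigma\eta^{-1/2}$ does so with
probability at most $\eta$ under every null table satisfying (A2).
\end{corollary}

Null tables satisfy (A1) for every network. Using the wrong network can therefore
cost power, but not validity.

\subsection{The type II error}

If two of the policies give different mean outcomes, then the mean must change along
some link of the chain between them. That link is chosen with probability $1/J$.

\begin{theorem}\label{thm:power}
On any network, under (A1), (A2) and (\ref{eq:v}), the test of
Corollary~\ref{cor:level} rejects with probability at least $1/J-2\eta$ whenever
$\Gamma\geq4(k+1)\sigma\eta^{-1/2}$. Moreover, for a constant $C$ depending only on
$k$, $m$ and $\alpha$,
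\[
  \Pi(G,\delta)\geq\alpha+\frac{1-\alpha}{J}-\frac{Cv}{\delta^2}.
\]
\end{theorem}

When $v\ll\delta^2$, we may let $\eta\to0$. The test then has vanishing type I error
and power at least $1/J-o(1)$. The second statement spends the unused part of the
level on an independent coin toss.

\subsection{Limits that apply to every design}

A power of $1/J$ may look like an artifact of choosing a link at random. To see why
it is not, consider the spillover problem on a network in which any two units have a
common neighbor. In one model, a unit responds if all its neighbors are treated. In
another, it responds if at least one is. If some unit has all its neighbors treated,
then every unit responds in the second model. Otherwise, no unit responds in the
first. Under every assignment, one of the two models thus shifts all outcomes
equally and is confounded with the baseline. The next theorem extends this
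observation to $J$ models. Let $\zeta=\min_{c\neq c'}|p_c-p_{c'}|$.

\begin{theorem}\label{thm:linked}
Let $2\leq k\leq N$. Suppose that any $k$ distinct units of $G$ have at least
$2\zeta^{-2}\log(16N^{k-1})$ common neighbors; in the spillover problem, one common
neighbor suffices. Then, for all $\delta\leq1/4$,
\[
  \Pi(G,\delta)\leq\alpha+\frac{1-\alpha}{J}.
\]
\end{theorem}

The condition of Theorem~\ref{thm:linked} forces $N=O(d^{k/(k-1)})$. For larger and
sparser networks, we place each unit in logarithmically many overlapping communities,
each of which satisfies the condition. The overlap prevents the experimenter from
testing different links in different parts of the network.

\begin{theorem}\label{thm:sparse}
Let $k\geq2$. There are constants $C$ and $d_0$, depending only on $k$ and the rates,
such that for all $N>d\geq d_0$ some network $G$ with $N$ units and maximum degree at
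most $d$ satisfies, for all $\delta\leq1/4$,
\[
  \Pi(G,\delta)\leq\alpha+\frac{1-\alpha}{J}
  +C\left(\frac{N\delta^2\log^3d}{d^{1+1/(k-1)}}\right)^{1/2}.
\]
\end{theorem}

\subsection{The minimax power}

Theorems~\ref{thm:power} and~\ref{thm:sparse} together give the main result.

\begin{theorem}\label{thm:main}
Fix $\alpha$, the rates $p_1,\dots,p_m$ and an integer $k\geq1$. Let $d\to\infty$,
with $N>d$ and $\delta\leq1/4$. If (\ref{eq:regime}) holds, then
\[
  \Pi(N,d,\delta)\longrightarrow\alpha+\frac{1-\alpha}{k+(m-2)\lfloor k/2\rfloor}.
\]
The design of Section~\ref{sec:design} attains at least this limiting power on every
network of maximum degree at most $d$. If instead $N\delta^2\leq d^{1+o(1)}$, then
$\Pi(N,d,\delta)\to\alpha$.
\end{theorem}

A uniformly consistent estimator of $\Gamma$, or of the bias, would give a consistent
test for fixed $\delta$. For $k\geq2$ there is therefore no such estimator on the
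least favorable networks, although informative tests exist. Within one step, even a
polynomial increase in the number of units brings no gain in limiting minimax power.
The theorem does not describe the transitions between steps, each of which takes
place within a factor of order $\log^3d$ in $N\delta^2$.

\section{Variations of the testing problem}\label{sec:var}

\subsection{Several waves}\label{sec:waves}

Platforms often run an experiment in $R$ waves. If potential outcomes were stable
over time, treating everyone in one wave and no one in another would reveal the total
effect. We allow arbitrary drift instead. The potential outcomes in wave $r$ are
\[
  Y_i^r(a;z)=Y_i(a;z)+\phi_i^r(a),
\]
where the $\phi_i^r(a)$ are unknown, each table $Y^r$ satisfies (A1) and (A2), and
there is no carryover between waves. Both $\Gamma$ and the bias are the same in all
waves. Each assignment may depend on all earlier data.

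\begin{theorem}\label{thm:waves}
For fixed $R$, Theorems~\ref{thm:linked}--\ref{thm:main} and the bound on $\Pi$ in
Theorem~\ref{thm:power} hold for $R$ waves, with $(1-\alpha)/J$ replaced by
$(1-\alpha)\min(R/J,1)$ and with constants that may depend on $R$. The limiting power
is attained by running $\min(R,J)$ distinct comparisons, chosen at random in advance.
\end{theorem}

Under (\ref{eq:regime}), a consistent test thus needs exactly $k$ waves in the
spillover problem and $\lfloor3k/2\rfloor$ waves in the bias problem. Adapting the
later waves to the earlier ones does not reduce these numbers.

\subsection{Monotone interference and known location}\label{sec:small}

Two natural restrictions of the model leave the answer unchanged. In the spillover
problem, Theorems~\ref{thm:linked}--\ref{thm:main} continue to hold if every outcome
is known to be nondecreasing in every treatment. For general rates,
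Theorem~\ref{thm:main} continues to hold if it is known that $b_0=b_1=0$, provided
that $\delta\to0$. Both statements are proved in the Appendix.

\section{Illustration on random networks}\label{sec:illus}

The steps also occur on typical networks. The next result covers Erd\H{o}s--R\'enyi
graphs, and block models whose edge probabilities are all of the same order.

\begin{corollary}\label{cor:random}
Fix $0<c_1\leq c_2$, $\delta\leq1/4$ and $\beta\in(0,1)$ with $k<1/(1-\beta)<k+1$.
Let the edges of $G$ be independent, with probabilities between $c_1N^{\beta-1}$ and
$c_2N^{\beta-1}$. Then $\Pi(G,\delta)\to\alpha+(1-\alpha)/J$ in probability as
$N\to\infty$.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Degree exponent $\beta$ & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$
 & $(\frac34,\frac45)$ & $(\frac45,\frac56)$\\
\midrule
Spillover problem & $1$ & $1/2$ & $1/3$ & $1/4$ & $1/5$\\
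Bias problem & $1$ & $1/3$ & $1/4$ & $1/6$ & $1/7$\\
\bottomrule
\end{tabular}
\caption{Limits of $(\Pi-\alpha)/(1-\alpha)$ in Corollary~\ref{cor:random}.}
\label{tab:steps}
\end{table}

Table~\ref{tab:steps} lists the first steps. This power comes from the design and
cannot be recovered by analyzing an ordinary A/B test. Under the alternative
$Y_i(a;z)=\delta\prod_{j\in\N_i}z_j$ of the spillover problem, a Bernoulli$(p)$
experiment returns only zeros with probability at least $1-\sum_ip^{|\N_i|}$. On the
networks of Corollary~\ref{cor:random}, every test based on that experiment then has
worst-case power at most $\alpha+o(1)$. The same holds for any design that treats an
entire neighborhood with vanishing probability.

\newpage
\appendix
\section{Proofs}

We first prove the guarantees for the design, and then the limits for all procedures.

\section*{Proof of Lemma~\ref{lem:hybrid}}

Part (i) holds because $A_{c,0}$ contains every unit. For (ii), $W^{c,t-1}$ is a
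function of $U^1,\dots,U^m$, of $T_{c,1},\dots,T_{c,t-1}$, and of the samples with
first index different from $c$. It is therefore independent of $T_{c,t}$. The sets
$A_{c,t-1}$ and $A_{c,t}$ have the same intersection with $\N(T_{c,t})$, so the two
hybrids agree there. For (iii), let $j\notin B$. If $j$ lies in $A_{c',h_{c'}}$ for
exactly one $c'$, all $m$ hybrids equal $U^{c'}_j$ at $j$. If it lies in none of these
sets, they all equal $U^1_j$. \qed

\section*{Proof of Theorem~\ref{thm:var}}

We use a variance bound for sampling with blocking.

\begin{lemma}\label{lem:sampling}
Let $u$ range over a finite set of tickets, and let $\xi_u$ be independent
Bernoulli$(q_u)$ variables with $q_u>0$. Each ticket has a set $K(u)$ of other tickets
that block it, and itself blocks $n_u$ tickets. Suppose that, for all $u$,
\[
  \sum_{u'\in K(u)}q_{u'}\leq\tfrac12,\qquad q_un_u\leq\tfrac12 .
\]
Let $I_u=\xi_u\prod_{u'\in K(u)}(1-\xi_{u'})$ and $\pi_u=E(I_u)$. Then, for any
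constants $y_u\in[-1,1]$,
\[
  \var\Big(\sum_u y_uI_u/\pi_u\Big)\leq11\sum_u1/q_u .
\]
\end{lemma}

\begin{proof}
We have $\pi_u\geq q_u/2$. Changing $\xi_u$ therefore changes the sum by at most
\[
  H_u=\frac{2}{q_u}+\sum_{u':\,u\in K(u')}\frac{2\xi_{u'}}{q_{u'}},
\]
which does not involve $\xi_u$. Its mean is $2/q_u+2n_u\leq3/q_u$, and its variance is
at most $4\sum_{u':\,u\in K(u')}1/q_{u'}$. The Efron--Stein inequality
\citep[Theorem 3.1]{boucheron2013} bounds the variance of a function of independent
variables by the sum of its expected variances in each coordinate. This gives the bound
\[
  \sum_uq_uE(H_u^2)\leq\sum_u\frac{9}{q_u}
  +\sum_{u'}\frac{4}{q_{u'}}\sum_{u\in K(u')}q_u\leq11\sum_u\frac1{q_u}.\qedhere
\]
\end{proof}

Fix a comparison, one of its hybrids $w$, and $a\in\{0,1\}$. With sums taken over the
probes for $(w,a)$, let
\[
  S=\frac1N\sum_i\frac1{\pi_i},\qquad
  X=\frac1N\sum_i\frac{Y_i(a;w)-\mu_a(w)}{\pi_i}.
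\]
The numerators in $X$ are at most $2$ in absolute value. We claim that
\begin{equation}\label{eq:SX}
  E\{(S-1)^2\}\leq V,\qquad E(X^2)\leq4V,\qquad\text{where }V=88m^4v .
\end{equation}

\emph{Comparison $(c,t)$.} If $w=W^{c,t-1}$, condition on $w$ and take as tickets the
$2N$ possible pairs of $T_{c,t}$ and the $2N$ possible pairs of $T'$. These are
independent of $w$ by Lemma~\ref{lem:hybrid}(ii). If $w=W^{c,t}$, condition on $w$ and
take only the pairs of $T'$. These are independent of $w$, and they alone determine
the probes for $w$. In both cases, $S$ and $X$ have conditional means $1$ and $0$. Each
ticket blocks, and is blocked by, at most $4(d+1)$ others, and $4(d+1)q\leq1/2$ by
(\ref{eq:v}). Lemma~\ref{lem:sampling} gives (\ref{eq:SX}), since
$11\cdot4N/(qN^2)=352v\leq V$.

\emph{The central comparison.} Condition on all the $U^c$ and $T_{c,t}$, and take the
triples as tickets. Again $S$ and $X$ have conditional means $1$ and $0$. A triple of
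unit $i$ has at most $2mD_i$ blockers, each drawn with probability at most
$1/(4mD_i)$, and it blocks at most $2mD_i$ triples. Lemma~\ref{lem:sampling} applies.
It bounds the conditional variance of $S$ by $88m^2N^{-2}\sum_iD_i$, and that of $X$ by
four times this amount.

It remains to bound $E(\sum_iD_i)$. Fix $c<c'$. The set
$A_{c,h_c}\cap A_{c',h_{c'}}$ is the intersection of the sets $\N(T)$ for
$h_c+h_{c'}\geq k-1$ independent samples $T$; fix $k-1$ of them. Suppose that $i$ and
$i'$ have a common neighbor in this set. Then these samples contain units
$i_1,\dots,i_{k-1}$, respectively, such that $i,i',i_1,\dots,i_{k-1}$ have a common
neighbor. There are $\kappa N^{k+1}$ ordered $(k+1)$-tuples with a common neighbor. For
each, the last $k-1$ units appear in their respective samples with probability at most
$(2q)^{k-1}$. The expected number of such ordered pairs $(i,i')$ is thus at most
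\[
  (2q)^{k-1}\kappa N^{k+1}=N^2\kappa/(4v)^{k-1}\leq N^2v .
\]
Summing over $c<c'$,
\[
  E\Big(\sum_iD_i\Big)\leq N^2v+N(d+1)+\binom m2N^2v\leq m^2N^2v,
\]
which proves (\ref{eq:SX}).

\emph{The error of the statistic.} Let $Q_a(w)=|X|+2|S-1|$, so that
$E\{Q_a(w)^2\}\leq16V$. If there is a probe for $(w,a)$, then
$X=S\{\hat\mu_a(w)-\mu_a(w)\}$ and $|\hat\mu_a(w)-\mu_a(w)|\leq2$. Hence
\[
  |\hat\mu_a(w)-\mu_a(w)|=\big|X+(1-S)\{\hat\mu_a(w)-\mu_a(w)\}\big|\leq Q_a(w).
\]
If there is none, then $Q_a(w)=2$, which bounds the error made by setting a difference
to zero. So every difference is estimated with error at most $Q_a(w)+Q_a(w')$, and
$(\Delta_e-\theta_e)^2\leq2\sum_{a,w}Q_a(w)^2$. The sum has at most $2m$ terms.
Therefore $E\{(\Delta_e-\theta_e)^2\}\leq64mV\leq\sigma^2$.

\emph{The units affected.} The background assignment is $W^{c,t}$ with $t\geq1$, or
$W^{1,h_1}$. If $k=1$, it is $U^1$. If $k\geq2$, it differs from $U^1$ only on
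$\bigcup_{c\geq2}\N(T_{c,1})$, which contains a given unit with probability at most
$2(m-1)dq$. A given unit departs from the background with probability at most $4q$ in
comparison $(c,t)$, and at most $(d+1)/(2Nv)$ in the central comparison. In both cases
the total is at most $m(d+1)/(Nv)$. \qed

\section*{Proof of Theorem~\ref{thm:power}}

We first show that $\var\{\mu_a(U^c)\}\leq d/N$. This is trivial if $p_c\in\{0,1\}$.
Otherwise, expand $Y_i(a;U^c)$ in the orthonormal basis formed by products of the
standardized coordinates of $U^c$. The coefficient $y_{i,I}$ of the product over $I$
vanishes unless $I\subset\N_i$. A nonempty set $I$ lies in at most $d$ neighborhoods.
By the Cauchy--Schwarz inequality and (A2),
\[
  \var\Big\{\sum_iY_i(a;U^c)\Big\}=\sum_{I\neq\emptyset}\Big(\sum_iy_{i,I}\Big)^2
  \leq d\sum_i\var\{Y_i(a;U^c)\}\leq dN .
\]

Let $\lambda=\sigma\eta^{-1/2}$, and let $a,c,c'$ attain $\Gamma\geq4(k+1)\lambda$. By
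Chebyshev's inequality, $|\mu_a(U^c)-\mu_a(U^{c'})|\geq\Gamma/2$ except with
probability at most $8d/(N\Gamma^2)\leq\eta$. The path
\[
  U^c=W^{c,0},\ \dots,\ W^{c,h_c},\ W^{c',h_{c'}},\ \dots,\ W^{c',0}=U^{c'}
\]
has at most $k+1$ steps, and the two ends of each step belong to one comparison.
Consequently,
\begin{equation}\label{eq:link}
  \pr\big(\max_e\theta_e\geq2\lambda\big)\geq1-\eta .
\end{equation}
The comparison is chosen independently of the hybrids. It therefore has
$\theta_e\geq2\lambda$ with probability at least $(1-\eta)/J$. By
Theorem~\ref{thm:var}, it has $|\Delta_e-\theta_e|>\lambda$ with probability at most
$\eta$. Thus $\pr(\Delta\geq\lambda)\geq1/J-2\eta$.

For the second statement, take $\eta=16(k+1)^2\sigma^2/\delta^2$. If $\eta>\alpha$, the
bound is trivial for $C$ large enough. Otherwise, reject also when an independent coin
with success probability $\alpha-\eta$ succeeds. The level is at most $\alpha$. The
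power is at least
$\alpha-\eta+(1-\alpha)(1/J-2\eta)\geq\alpha+(1-\alpha)/J-3\eta$. \qed

\section*{A bound on the power of any procedure}

The next lemma is stated for $R$ waves, as in Section~\ref{sec:waves}. A single
experiment is the case $R=1$.

\begin{lemma}\label{lem:hide}
For $e=1,\dots,J$, let $c(e)\in\{1,\dots,m\}$, and let $f^e=(f^e_1,\dots,f^e_N)$, where
$f_i^e(z)\in\{0,1\}$ depends only on $(z_j:j\in\N_i)$. Let $L\geq0$. Say that $z$
\emph{reveals} $e$ if $f^e(z)$ differs from each of the two constant binary vectors in
more than $L$ entries. Suppose that
\begin{itemize}
\item[(H1)] for all $e$, $i$ and $c$, with probability at least $7/8$, $f_i^e(U^c)$
equals the indicator that $c=c(e)$;
\item[(H2)] every $z$ reveals at most one $e$.
\end{itemize}
Let $\delta\leq1/4$. Then every adaptive procedure with $R$ waves and level $\alpha$
has worst-case power at most
\[
  \alpha+(1-\alpha)\min(R/J,1)+4\pi R\delta L^{1/2}
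\]
against $\Gamma\geq\delta$, and also against $|\bias|\geq2\delta$ in the bias problem.
\end{lemma}

\begin{proof}
Let $g^r$ be uniform on $[0,H]$, and let $\epsilon_i^r$ have density
$\psi(x)=2\cos^2(\pi x)$ on $[-1/2,1/2]$, all independently. Under the prior $P_e$, the
potential outcomes are
\begin{equation}\label{eq:prior}
  Y_i^r(a;z)=(2a-1)\{g^r+\epsilon_i^r+4\delta f_i^e(z)\}.
\end{equation}
Under the prior $P_0$ the last term is omitted, which gives null tables. All these
tables satisfy (A1), and they satisfy (A2) with $b_a=(2a-1)(g^r+1/2)$.

Let $F_c=N^{-1}\sum_iE\{f_i^e(U^c)\}$. By (H1), $F_{c(e)}\geq7/8$, and $F_c\leq1/8$ for
all other $c$. Every table drawn from $P_e$ therefore has $\Gamma\geq3\delta$. In the
bias problem, it has $|\bias|=4\delta|2F_1-F_2-F_3|\geq5\delta/2$.

Given the assignment $Z^r$, observing wave $r$ amounts to observing the vector with
entries $(2Z_i^r-1)Y_i^r$. Under $P_0$ these entries are $g^r+\epsilon_i^r$, and the
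vector is independent of the past and of $Z^r$. Under $P_e$ it is shifted by
$4\delta f^e(Z^r)$. Suppose that $Z^r$ does not reveal $e$. Then the shift is the sum
of a constant vector, with entries at most $1$, and a vector of Euclidean norm at most
$4\delta L^{1/2}$.

Adding the constant to $g^r$ changes its law by at most $1/H$ in total variation. For
the other part, note that
\[
  \|\psi^{1/2}(\cdot-x)-\psi^{1/2}\|_2\leq|x|\,\|(\psi^{1/2})'\|_2=\pi|x| .
\]
The $L^2$ distance between square roots of densities bounds the total variation
distance, and its square is subadditive over independent coordinates. The two
conditional laws of the data in wave $r$ are therefore within
$\nu=1/H+4\pi\delta L^{1/2}$ in total variation.

Run the procedure under $P_0$ and $P_e$ with the same auxiliary randomization, coupling
the data maximally in each wave. As long as the histories agree and $e$ is not
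revealed, they separate with probability at most $\nu$ per wave. Hence
\[
  P_e(\text{reject})\leq P_0(\text{reject, or some wave reveals }e)+R\nu .
\]
By (H2), at most $R$ indices are revealed in any run. Averaging over $e$, and writing
$\alpha_0=P_0(\text{reject})\leq\alpha$,
\[
  \frac1J\sum_{e=1}^JP_e(\text{reject})\leq\alpha_0+(1-\alpha_0)\min(R/J,1)+R\nu .
\]
The left side is at least the worst-case power, and the right side is nondecreasing in
$\alpha_0$. Letting $H\to\infty$ completes the proof.
\end{proof}

\section*{Proof of Theorem~\ref{thm:linked}}

Fix an assignment $z$. Give each set of $k$ distinct units the \emph{color} $c$ for
which $p_c$ is nearest to the treated fraction of its common neighbors, breaking ties
by the smallest index. Call a set of at most $k$ units, possibly empty, \emph{$c$-pure}
if every $k$-set that contains it has color $c$. Define
\[
  r^c=\min\{|I|: I\text{ is $c$-pure}\},\qquad
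  r_i^c=\min\{|I|-1: I\text{ is $c$-pure and }i\in I\},
\]
with $r^c=k+1$ and $r^c_i=k$ when the respective minimum is over an empty family. The
number $r_i^c$ is determined by the colors of the $k$-sets that contain $i$. It
therefore depends only on $(z_j:j\in\N_i)$. We claim that
\begin{gather}
  r^c-1\leq r_i^c\leq r^c,\label{eq:local}\\
  r^c+r^{c'}\geq k+1\quad(c\neq c').\label{eq:exclusive}
\end{gather}
The first inequality in (\ref{eq:local}) follows from the definitions. The second is
trivial if $r^c\geq k$. If $r^c<k$, adding $i$ to a smallest $c$-pure set gives a
$c$-pure set of size at most $r^c+1$, so it holds in that case too. If
(\ref{eq:exclusive}) failed, the union of a $c$-pure set and a $c'$-pure set would lie
in a $k$-set, which would then have two colors.

We also note the following.
\begin{equation}\label{eq:pure}
  \text{If all $k$-sets containing $i$ have color $c$, then $r_i^c=0$ and
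  $r_i^{c'}=k$ for $c'\neq c$.}
\end{equation}
Under $U^c$, a $k$-set with $n$ common neighbors has a color other than $c$ with
probability at most $2\exp(-n\zeta^2/2)$, by Hoeffding's inequality. This probability
is zero if $p_c\in\{0,1\}$ and $n\geq1$. At most $N^{k-1}$ of the $k$-sets contain $i$,
so the hypothesis of (\ref{eq:pure}) holds with probability at least $7/8$.

Let $t_1=\lceil k/2\rceil$ and $t_2=\dots=t_m=\lfloor k/2\rfloor$. Then $\sum_ct_c=J$,
and $t_c+t_{c'}\leq k$ for $c\neq c'$. For each $e=(c,t)$ with $1\leq t\leq t_c$, let
$c(e)=c$, and let $f_i^e$ be the indicator that $r_i^c<t$. Condition (H1) follows from
(\ref{eq:pure}). By (\ref{eq:local}), the vector $f^e(z)$ is constant unless $r^c=t$.
For each $c$ this leaves at most one $t$, and by (\ref{eq:exclusive}) it cannot happen
for two different colors. So (H2) holds with $L=0$, and Lemma~\ref{lem:hide} gives the
result. \qed

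\section*{Proof of Theorem~\ref{thm:sparse}}

Constants in this proof depend only on $k$ and the rates, and $d$ is taken large.

\emph{Step 1: communities.} For every large $n$, there is a graph on $n$ vertices in
which any $k$ vertices have at least $4k\zeta^{-2}\log n$ common neighbors, and whose
degrees are at most $C_1n^{1-1/k}(\log n)^{1/k}$. Indeed, include each edge
independently with probability $(C_0n^{-1}\log n)^{1/k}$. The number of common
neighbors of a $k$-set is binomial with mean $(1-k/n)C_0\log n$. For $C_0$ large,
Chernoff's bound and a union bound give both properties with probability tending to
one. Call such a graph a community.

Let $n_0=\lfloor c_0d^{k/(k-1)}/\log^3d\rfloor$, for a small constant $c_0\leq1$. Let
\[
  \varepsilon=1/(3k),\qquad\omega=\varepsilon^2/(k+1)^2,\qquad
  s=\lceil\omega^{-1}\log(6n_0)\rceil .
\]
A unit that belongs to at most $s$ communities, each of size at most $2n_0$, has degree
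at most
\[
  C_2n_0^{1-1/k}(\log d)^{1+1/k}\leq C_2c_0^{1-1/k}d\,(\log d)^{(4-2k)/k}\leq d,
\]
provided that $c_0$ is small enough. If $N<n_0$, let $G$ be a single community and
apply Theorem~\ref{thm:linked}. Assume from now on that $N\geq n_0$.

\emph{Step 2: overlapping partitions.} Let $M=\lfloor N/n_0\rfloor$, and fix $M$ block
sizes in $[n_0,2n_0]$ with sum $N$. Consider $s$ partitions of the units into numbered
blocks of these sizes. Given a label in $\{0,\dots,k+1\}$ for each of the $sM$ blocks,
let $x_i$ be the mean label of the $s$ blocks that contain $i$, and let
$\bar x=N^{-1}\sum_ix_i$. The number $\bar x$ depends only on the labels and the block
sizes. Put $F=M\lceil\omega^{-1}\{1+\log(k+2)\}\rceil$. We claim that the partitions
can be chosen so that
\begin{equation}\label{eq:sampler}
  \text{for every labeling, at most $2F$ units have $|x_i-\bar x|>\varepsilon$.}
\end{equation}
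This is the defining property of an averaging sampler \citep{zuckerman1997}, and we
verify it by the usual random construction.

There is nothing to prove if $F>N$. Otherwise, draw the partitions independently and
uniformly. Fix a labeling and a set of $F$ units. In each partition, the labels of
these units form a sample without replacement from $N$ numbers in $[0,k+1]$. By
\citet[Theorem 4]{hoeffding1963}, the moment generating function of their sum is at
most that for sampling with replacement. Multiplying over the $s$ partitions,
Hoeffding's bound shows that the mean of $x_i$ over the $F$ units exceeds
$\bar x+\varepsilon$ with probability at most $\exp(-2\omega sF)$. The same holds for
the lower tail. Since $\binom NF\leq(3N/F)^F\leq(6n_0)^F$, property (\ref{eq:sampler})
fails with probability at most
\[
  2(k+2)^{sM}(6n_0)^F\exp(-2\omega sF)\leq2\exp(-sM)<1 .
\]

Fix partitions satisfying (\ref{eq:sampler}). Place a community on every block, and let
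$G$ be the union of these graphs. By Step 1, its maximum degree is at most $d$.

\emph{Step 3: the interference models.} Define colors and the numbers $r^c$ and $r_i^c$
within each community, using only its own vertices and edges, as in the proof of
Theorem~\ref{thm:linked}. Over the $s$ communities that contain $i$, let $\ell_i^c$ be
the mean of $r_i^c$, and let $x_i^c$ be the mean of $r^c$. Let
$\bar x^c=N^{-1}\sum_ix_i^c$. Then $\ell_i^c$ depends only on $(z_j:j\in\N_i)$.
Averaging (\ref{eq:local}) and (\ref{eq:exclusive}) gives
\begin{equation}\label{eq:avg}
  x_i^c-1\leq\ell_i^c\leq x_i^c,\qquad \bar x^c+\bar x^{c'}\geq k+1\quad(c\neq c').
\end{equation}
Let $\lambda_t=(t-1)(1+1/k)$. For $e=(c,t)$ with $1\leq t\leq t_c$, let $c(e)=c$, and
let $f_i^e$ be the indicator that $\ell_i^c\leq\lambda_t$.

We check (H1). Under $U^c$, a $k$-set within a community has a color other than $c$
with probability at most $2n_0^{-2k}$. At most $s(2n_0)^{k-1}$ such sets contain $i$.
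So with probability at least $7/8$ they all have color $c$. In that case
(\ref{eq:pure}) gives $\ell_i^c=0$ and $\ell_i^{c'}=k$ for $c'\neq c$. Since
$0\leq\lambda_t<k$, condition (H1) holds.

We check (H2) with $L=2F$. Apply (\ref{eq:sampler}) to the labels $r^c$. By
(\ref{eq:avg}), all but $2F$ units have $\ell_i^c$ in the interval
$[\bar x^c-1-\varepsilon,\ \bar x^c+\varepsilon]$. Hence $z$ can reveal $(c,t)$ only if
$\lambda_t$ lies in this interval. Its length $1+2\varepsilon$ is smaller than the
spacing $1+1/k$ of the thresholds, so at most one $t$ is revealed for each $c$. If
$(c,t)$ and $(c',t')$ were both revealed with $c\neq c'$, then $t+t'\leq k$ would give
\[
  \bar x^c+\bar x^{c'}\leq\lambda_t+\lambda_{t'}+2+2\varepsilon
  \leq(k-2)\Big(1+\frac1k\Big)+2+\frac2{3k}=k+1-\frac4{3k},
\]
contradicting (\ref{eq:avg}).

Finally, $L\leq C_3N/n_0\leq C_4Nd^{-k/(k-1)}\log^3d$. Lemma~\ref{lem:hide} completes
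the proof. \qed

\section*{Proof of Theorem~\ref{thm:main}}

Take $v=(d+1)^{1+1/k}/N$. The first condition in (\ref{eq:regime}) gives
$v/\delta^2\to0$. By Theorem~\ref{thm:power}, the design has power at least
$\alpha+(1-\alpha)/J-o(1)$, uniformly over networks of maximum degree at most $d$. For
$k=1$ this tends to one. For $k\geq2$, Theorem~\ref{thm:sparse} and the second
condition in (\ref{eq:regime}) give the matching upper bound.

If $N\delta^2\leq d^{1+o(1)}$, the remainder in Theorem~\ref{thm:sparse} vanishes for
every fixed $k\geq2$. Since $J\geq k$, letting $k\to\infty$ gives
$\limsup\Pi(N,d,\delta)\leq\alpha$. A coin toss attains power $\alpha$. \qed

\section*{Proof of Theorem~\ref{thm:waves}}

Lemma~\ref{lem:hide} was proved for $R$ adaptive waves, so the proofs of
Theorems~\ref{thm:linked} and~\ref{thm:sparse} give the upper bounds on power.

For the lower bound we may assume that $R\leq J$. Draw the hybrids once, and run $R$
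comparisons chosen uniformly without replacement, one in each wave. The numbers
$\theta_e$ compare means at the same own treatment, so they are unaffected by the
drift. Theorem~\ref{thm:var} applies to the table of each wave. Let $\eta$ and
$\lambda$ be as at the end of the proof of Theorem~\ref{thm:power}, and reject if any
of the $R$ statistics is at least $\lambda$. The type I error is at most $R\eta$. By
(\ref{eq:link}), the power is at least $(1-\eta)R/J-R\eta$. If $R\eta\leq\alpha$,
adding a coin with success probability $\alpha-R\eta$ gives level $\alpha$ and power at
least $\alpha+(1-\alpha)R/J-(2R+1)\eta$. Otherwise the claimed bound is trivial. The
limits follow as in the proof of Theorem~\ref{thm:main}. \qed

\section*{Proofs for Section~\ref{sec:small}}

The guarantees for the design persist in any smaller model. It suffices to modify the
priors in Lemma~\ref{lem:hide}.

In the spillover problem, treating more units can change colors only from $1$ to $2$.
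So $r_i^2$ is nonincreasing in $z$, and $r_i^1$ is nondecreasing. In both
constructions, $f_i^e$ is therefore nondecreasing if $c(e)=2$ and nonincreasing if
$c(e)=1$. In (\ref{eq:prior}), drop the factor $2a-1$, and replace $f_i^e$ by $1-f_i^e$
when $c(e)=1$. The resulting tables are monotone, and they still have
$\Gamma\geq3\delta$. The same assignments reveal $e$, so the rest of the proof is
unchanged.

If $b_0=b_1=0$, draw both $g^r$ and $\epsilon_i^r$ from the density $2\psi(2x)$ on
$[-1/4,1/4]$. For $\delta\leq1/8$, the tables (\ref{eq:prior}) lie in $[-1,1]$. Apply
the bound on square roots of densities to $g^r$ as well as to the $\epsilon_i^r$. This
gives $\nu=8\pi\delta(L+1)^{1/2}$. The bound of Theorem~\ref{thm:sparse} then holds with
a larger constant and an additional term $8\pi\delta$, which vanishes as $\delta\to0$.
\qed

\section*{Proof of Corollary~\ref{cor:random}}

By Chernoff's bound, all degrees are at most $d=\lceil2c_2N^\beta\rceil$ with
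probability tending to one. Since $\beta<k/(k+1)$, we have $v=(d+1)^{1+1/k}/N\to0$.
Theorem~\ref{thm:power} gives the lower bound, which settles the case $k=1$.

For $k\geq2$, the number of common neighbors of a $k$-set is a sum of independent
indicators with mean at least $(N-k)c_1^kN^{-k(1-\beta)}$. This grows as a positive
power of $N$, because $k(1-\beta)<1$. By Chernoff's bound and a union bound over the
$k$-sets, the condition of Theorem~\ref{thm:linked} holds with probability tending to
one. That theorem gives the upper bound. \qed

\end{document}
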